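# Optimal Variable Selection via the Drop-Out-One Loss: Neural Networks without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to select the relevant inputs of a neural network, and we show that the drop-out-one loss of Ye & Sun (2018) attains this limit once the penalty is capped. Suppose that $s$ of $p$ variables are relevant, and that dropping any one of them changes the regression function by at least $\delta$ in mean square. We prove the Oracle Property from $O((s+\log p)/\delta)$ samples under a nondegenerate, possibly correlated design. The result is uniform over all networks with bounded weights and a given analytic architecture, of any depth. It needs no Hessian or identifiability condition, and it allows $s\to\infty$ and $\delta\to0$. A matching lower bound holds for five tanh units. In particular, $s$ equally important variables can require order $s^2$ samples, whatever method is used. We also show that the original uncapped estimator misses signals that are polynomially stronger than the optimal level.

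## 1. Introduction

Neural networks are attractive for high dimensional variable selection because they can represent interactions that linear and additive models miss. Ye & Sun (2018) select variables by fitting a penalized network, deleting the weights of one input without refitting, and recording the change in validation loss. For a network with one hidden layer, they prove that this *drop-out-one loss* is $O_p(\log^3n\log p/n)$ for an irrelevant variable and asymptotically exceeds a constant for a relevant one. Their theorem assumes that the risk is strongly convex in the relevant parameters near each optimum, which fails if even one hidden unit is superfluous. It also says nothing about weak signals or a growing number of relevant variables.

Our analysis starts from a property of functions that holds even when parameters cannot be identified. The difference of two analytic networks is controlled, together with its derivatives, by its $L^2$ norm, with constants independent of the input dimension. Consequently, the drop-out-one loss of an irrelevant variable is at most a constant times the excess risk, for every network. We combine this with a risk bound free of logarithmic losses and obtain exact selection at signal strength $(s+\log p)/n$. We then prove that both terms are necessary. The term $s/n$ has no counterpart in the linear model. It appears because a variable can act only through an interaction with an unknown combination of the other relevant variables.

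## 2. Problem Formulation

Let $y=f^*(x)+\varepsilon$, where $x\in\mathbb R^p$, $p\ge3$, and $\varepsilon$ has mean zero and is independent of $x$. The function $f^*$ depends on the variables in an unknown set $S$ of size $s\ge1$. We observe $n$ training samples and $\tilde n\ge n$ validation samples, all i.i.d. We want to recover $S$. When possibly overlapping groups $g_1,\dots,g_d$ covering $[p]=\{1,\dots,p\}$ are given, we want to recover $S_g=\{i:g_i\cap S\ne\emptyset\}$.

We write $\mathbb P$, $\mathbb P_n$ and $\mathbb P_{\tilde n}$ for the population, training and validation averages. The corresponding $L^2$ norms are $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_{\tilde n}$. The Euclidean or Frobenius norm is $|\cdot|$. For $G\subset[p]$, let $h^{-G}(x)$ be the value of a function $h$ after the coordinates of $x$ in $G$ are set to zero. We abbreviate $-\{j\}$ to $-j$.

## 3. The Proposed Method

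### 3.1. Penalized Neural Network

We consider networks
$$f_\eta(x)=\varphi(w^Tx;\theta),\qquad \eta=(w,\theta),\quad w\in\mathbb R^{p\times m},$$
where $\theta$ collects all parameters other than the input weights. Ye & Sun use $\varphi(z;\theta)=\beta^T\tanh(z+t)+b$ with $\theta=(t,\beta,b)$. Let $w_j$ be the $j$-th row of $w$, and let $\operatorname{supp}(\eta)=\{j:w_j\ne0\}$. The parameter set is
$$\Theta=\{\eta:\text{ each column of }w\text{ has norm}\le B,\ \ |\theta|^2\le K,\ \ |\operatorname{supp}(\eta)|\le\bar s\}.$$
Here $\bar s$ is an upper bound on $s$. It may be crude, since it does not enter the rates.

Put $\omega=\sqrt{\log p/n}$. For a constant $\lambda$, we use any penalty $\operatorname{pen}(\eta)=\sum_j\rho(w_j)$ satisfying
$$\lambda\omega\min(|v|,\omega)\le\rho(v)\le\lambda\omega^2\,1\{v\ne0\}.\tag{1}$$
The main example is the capped sparse group lasso
$$\rho(v)=\lambda\omega\min(\Omega_\alpha(v),\omega),\qquad \Omega_\alpha(v)=(1-\alpha)\|v\|_{\ell_1}+\alpha|v|.$$
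A suitably scaled group MCP and the $\ell_0$ penalty also qualify.

For $\gamma\subset[p]$, let $\hat\eta(\gamma)$ be computed from the training data and minimize
$$\mathbb P_n(y-f_\eta)^2+\operatorname{pen}(\eta)$$
up to an error $\lambda\omega^2$, over $\eta\in\Theta$ with $\operatorname{supp}(\eta)\subset\gamma$.

### 3.2. Greedy Elimination Algorithm

Let $\eta^{-G}$ be $\eta$ with the rows in $G$ set to zero, so that $f_{\eta^{-G}}=f_\eta^{-G}$. Define
$$\Delta_{\tilde n}\mathcal L(\eta_1,\eta_2)=\mathbb P_{\tilde n}\{(y-f_{\eta_1})^2-(y-f_{\eta_2})^2\},$$
and define $\Delta_n\mathcal L$ and $\Delta\mathcal L$ likewise from $\mathbb P_n$ and $\mathbb P$. We run the elimination scheme of Ye & Sun with a threshold that uses neither $s$ nor the signal strength. Ungrouped variables are treated as groups of size one.

**Algorithm 1** Greedy Elimination. Start with all groups and $\gamma=[p]$.

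1. Fit $\hat\eta=\hat\eta(\gamma)$. Set $\hat s=\#\{j:|\hat w_j|\ge\omega\}$ and $thre=A_1(\hat s+\log p)/n$, where $A_1$ is a constant.
2. Remove each remaining group $g_i$ with $\Delta_{\tilde n}\mathcal L(\hat\eta^{-g_i},\hat\eta)<thre$.
3. Stop if nothing was removed. Otherwise let $\gamma$ be the union of the remaining groups and return to step 1.

## 4. Theory

This section gives finite sample guarantees. The supplementary material, which follows the references, contains the proofs.

### 4.1. Result when variables are not grouped

**Assumption 1:** The function $\varphi$ is real analytic in $(z,\theta)$ on the whole space. Uniformly for $\theta$ in bounded sets, $\nabla_z\varphi$ is bounded and each partial derivative of $\varphi$ grows at most polynomially in $z$.

**Assumption 2:** There are $\sigma,\nu>0$ with the following properties.

- $\mathbb P\exp\{(u^Tx)^2/\sigma^2\}\le2$ for every unit vector $u$ with at most $2\bar s$ nonzero entries.
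- Let $U\in\mathbb R^{p\times r}$, $1\le r\le2m$, have orthonormal columns and at most $2\bar s$ nonzero rows. Then $\Pr(U^Tx\in E)\le1-\nu$ for every Borel set $E\subset\mathbb R^r$ of volume at most $\nu$.

**Assumption 3:** There are $\eta_0\in\Theta$ with support $S$ and $\kappa\in(0,1]$ such that, with $f_0=f_{\eta_0}$ and $\xi=y-f_0(x)$, we have $\mathbb P\exp(\xi^2/\sigma^2)\le2$ and
$$\kappa\|f_\eta-f_0\|^2\le\Delta\mathcal L(\eta,\eta_0)\le\kappa^{-1}\|f_\eta-f_0\|^2\qquad\text{for all }\eta\in\Theta .$$

**Remark:** Assumption 1 covers every fixed feedforward architecture with tanh, sigmoid, softplus or GELU units. If $f^*$ is any network in $\Theta$, however redundant, and the noise is sub-Gaussian, then Assumption 3 holds with $\kappa=1$. Otherwise it is a margin condition.

Assumption 2 holds for centered Gaussian designs whose $2\bar s$-sparse eigenvalues are bounded above and below. It holds for independent centered sub-Gaussian coordinates with bounded densities (Rudelson & Vershynin, 2015). For bounded $\bar s$, it holds for every bounded design whose $2\bar s$-dimensional marginals have uniformly bounded densities.

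Some nondegeneracy is needed for Theorem 1 below. If $x_1\in\{-1,1\}$, then $\tanh(x_1+1)-\tanh(x_1-1)-\tanh2$ vanishes almost surely but not at $x_1=0$. Adding it to $f^*$ changes no prediction, yet gives an irrelevant $x_1$ a positive drop-out-one loss.

We measure signal strength by
$$\delta_G=\|f_0-f_0^{-G}\|^2,\qquad\delta_j=\delta_{\{j\}}.$$
Thus $\delta_G=0$ when $G\cap S=\emptyset$. Positive constants $c,C$ depend only on $\varphi,B,K,\sigma,\nu,\kappa$, and also on $\lambda$ in statements about $\hat\eta$. They do not depend on $n,p,s,\bar s$ or $\eta_0$.

**Theorem 1:** Under Assumptions 1–3, for every $\eta\in\Theta$ and $G\subset[p]$,
$$c\,\delta_G-C\Delta\mathcal L(\eta,\eta_0)\le\Delta\mathcal L(\eta^{-G},\eta)\le C\delta_G+C\Delta\mathcal L(\eta,\eta_0).$$
Moreover, $c\sum_{j\in G}\delta_j\le\delta_G\le C$.

Theorem 1 does not depend on how the network was trained. The next theorem concerns our estimator.

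**Theorem 2: (Oracle Property)** Suppose Assumptions 1–3 hold. There are constants $c_0,\lambda_0>0$ such that the following is true whenever
$$\lambda\ge\lambda_0,\qquad\bar s\le n^{2/3},\qquad\bar s\log p\le c_0n.$$
For a suitable constant $A_0$, let $s_0=\#\{j\in S:\delta_j<A_0\log p/n\}$ and
$$r_n=\frac{s+(1+s_0)\log p}{n}.$$
With probability at least $1-C/p-C/n$, the fit $\hat\eta=\hat\eta([p])$ satisfies both statements below.

(i) We have $\Delta\mathcal L(\hat\eta,\eta_0)\le Cr_n$ and
$$\max_{j\notin S}|\Delta_{\tilde n}\mathcal L(\hat\eta^{-j},\hat\eta)|\le Cr_n,\qquad \Delta_{\tilde n}\mathcal L(\hat\eta^{-j},\hat\eta)\ge c\,\delta_j-Cr_n\quad\forall j\in S.$$

(ii) For each sufficiently large constant $A_1$ there is a constant $A_2$ such that, if
$$\min_{j\in S}\delta_j\ge A_2\,\frac{s+\log p}{n},\tag{2}$$
then the first iteration of Algorithm 1 retains exactly $S$.

For bounded $s$, the irrelevant losses are uniformly $O(\log p/n)$, with no condition on the signals. The restrictions on $\bar s$ exclude no sparsity level allowed by (2). Indeed, $\sum_j\delta_j\le C$ by Theorem 1, so (2) implies $s(s+\log p)\le Cn/A_2$.

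**Corollary 3:** Under the conditions of Theorem 2(ii), with probability at least $1-C/p-C/n$, Algorithm 1 stops within two iterations and returns $S$.

### 4.2. Result for group variable selection

Theorem 1 holds for sets $G$ of any size, so no bound on the group sizes is needed.

**Corollary 4:** Suppose that the conditions of Theorem 2(ii) hold and that no variable belongs to more than $n$ groups. With probability at least $1-C/p-C/n$, Algorithm 1 stops within two iterations and returns $S_g$.

## 5. Optimality

In this section $x$ is uniform on $[-1,1]^p$, $\varepsilon\sim N(0,1)$, and $\varphi$ is the tanh network with one hidden layer, with $B,K\ge2$. Assumptions 1–3 then hold, with common constants, whenever $f^*$ is a network in $\Theta$.

### 5.1. Case 1: an arbitrary selection method

**Theorem 5:** Let $m\ge5$ and $1\le s=\bar s\le p/2$. There is a universal constant $c_1>0$ with the following property. Suppose
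$$0<\delta\le c_1/s,\qquad n\le c_1\frac{s+\log p}{\delta}.$$
For every selector $\hat S$ based on $n$ samples, there is a network $f^*$ in $\Theta$ with $|S|=s$ and $\min_{j\in S}\delta_j\ge\delta$ for which $\Pr(\hat S=S)\le2p^{-1/4}$.

By Theorem 1, the range $\delta\le c_1/s$ covers all possible signal strengths up to a constant. Theorems 2 and 5 therefore show that, as $n,p\to\infty$, the minimax sample size is
$$n\asymp\frac{s+\log p}{\delta}.$$
For $\delta\asymp1/s$ this is $s^2+s\log p$. In the Gaussian linear model with the same signal strength, order $s\log p$ samples suffice (Wainwright, 2009).

### 5.2. Case 2: the uncapped penalty

Ye & Sun minimize $\mathbb P_n(y-f_\eta)^2+\lambda_1\sum_j\Omega_\alpha(w_j)$ subject to $|\theta|^2\le K$, with $\lambda_1\asymp\omega\log^{3/2}n$. Theorem 2 cannot hold for this estimator.

**Proposition 6:** Fix an odd $k\ge3$ and $m\ge2^{k-1}$. Suppose $\lambda_1\to0$ and $\lambda_1/\omega\to\infty$. There are networks $f^*$ with $S=[k]$ and $\delta_j\asymp\lambda_1^{2k/(2k-1)}$ for all $j\in S$ such that, with probability tending to one, every minimizer of the uncapped objective has $w=0$.

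All drop-out-one losses then vanish. For $k=3$ the missed signals exceed $(\log p/n)^{3/5}$, and the exponent approaches $1/2$ as $k$ grows. Algorithm 1 selects correctly for such networks once $\delta_j\ge C\log p/n$.

## 6. Related Work

The statistic and the elimination scheme are due to Ye & Sun (2018), who build on Feng & Simon (2017). Our Theorem 2 differs from their Theorem 2 as follows.

**Rates:** For bounded $s$ we remove the factor $\log^3n$ and bound all irrelevant losses simultaneously. For fixed signals, the range $\log p=O(n^l)$, $l<1$, becomes $\log p=o(n)$. Constant signal strength is replaced by the optimal condition (2), and $s$ may grow.

**Conditions on the network:** We drop the Hessian bound, the identifiability condition and the finiteness of the set of optimal equivalence classes. We also allow any fixed depth.

**What we assume instead:** The two sets of hypotheses are not nested. We need a nondegenerate design, the bounds $B$ and $\bar s$, and a margin condition when $f^*$ is not a network. We also cap the penalty, for the reason given by Proposition 6. Like Ye & Sun, we assume that a nonconvex objective can be minimized.

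**Other related literature:** Luo & Halabi (2023) apply group concave penalties to networks and prove an oracle property under Hessian and identifiability conditions. Dinh & Ho (2020) remove the Hessian condition for analytic networks through the Łojasiewicz inequality, with $p$ and the true network fixed. Wu & Li (2024) avoid it in high dimensions and estimate input gradients at a rate of order $n^{-1/4}$. Li et al. (2023) treat two-layer ReLU networks with Gaussian inputs, separated neurons and small noise. Sun et al. (2022) and Tan et al. (2026) prove selection consistency for growing architectures, which we do not cover. Gao et al. (2022) compare drop-out importance with refitting. To our knowledge, the sample complexity $(s+\log p)/\delta$ is new.

Several proof ideas are borrowed. Finitely generated ideals are used to control analytic families by Roytvarf & Yomdin (1997), following Bautin, and in singular learning theory (Watanabe, 2009). Gassiat & van Handel (2014) bound the entropy of normalized differences in singular mixture models. Global solutions under capped penalties are analyzed for linear models by Zhang & Zhang (2012). Our block decomposition is of the type used by Candès & Tao (2007), and Theorem 5 uses the second moment method (Ingster & Suslina, 2003).

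## 7. Conclusion

With a capped penalty, the drop-out-one loss selects the inputs of an analytic network from order $(s+\log p)/\delta$ samples, even when the parameters are not identifiable. For tanh networks no method improves this order. Our constants are not explicit in the architecture, and $\lambda$ and $A_1$ must exceed such constants. Quantifying them would open the way to growing networks. It also remains to determine when the same sample size can be attained in polynomial time.

## References

Candès, E. and Tao, T. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35, 2007.

Dinh, V. and Ho, L. S. T. Consistent feature selection for analytic deep neural networks. *NeurIPS*, 2020.

Feng, J. and Simon, N. Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592, 2017.

Frisch, J. Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae*, 4, 1967.

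Gao, Y., Stevens, A., Willett, R., and Raskutti, G. Lazy estimation of variable importance for large neural networks. arXiv:2207.09097, 2022.

Gassiat, E. and van Handel, R. The local geometry of finite mixtures. *Transactions of the AMS*, 366, 2014.

Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, G., Wang, G., and Ding, J. Provable identifiability of two-layer ReLU neural networks via LASSO regularization. arXiv:2305.04267, 2023.

Luo, B. and Halabi, S. Sparse-input neural network using group concave regularization. arXiv:2307.00344, 2023.

Malgrange, B. *Ideals of Differentiable Functions*. Oxford University Press, 1966.

Roytvarf, N. and Yomdin, Y. Bernstein classes. *Annales de l'Institut Fourier*, 47, 1997.

Rudelson, M. and Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. *IMRN*, 2015.

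Sun, Y., Song, Q., and Liang, F. Consistent sparse deep learning: theory and computation. *JASA*, 117, 2022.

Tan, Z., Liu, L., and Lin, H. Minimal sufficient representations for self-interpretable deep neural networks. arXiv:2603.24041, 2026.

van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.

Wainwright, M. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55, 2009.

Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

Wu, D. and Li, X. Sparse deep neural networks for nonparametric estimation in high-dimensional sparse regression. arXiv:2406.18137, 2024.

Ye, M. and Sun, Y. Variable selection via penalized neural network: a drop-out-one loss approach. *ICML*, PMLR 80, 2018.

Zhang, C.-H. and Zhang, T. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27, 2012.

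## Supplementary Material

### A. Differences of networks and proof of Theorem 1

We use two classical theorems.

- The ring of germs of real analytic functions along a closed cube is Noetherian (Frisch, 1967).
- For an open set $O\subset\mathbb R^k$, an ideal of the Fréchet space $C^\infty(O)$ generated by finitely many real analytic functions is closed (Malgrange, 1966, Chapter VI).

Fix $1\le r\le2m$. For $z\in\mathbb R^r$ and $\vartheta=(V,V',\theta,\theta')$ with $V,V'\in\mathbb R^{r\times m}$, put
$$F(\vartheta,z)=\varphi(V^Tz;\theta)-\varphi(V'^Tz;\theta').$$
Let $\mathcal T$ be the compact set on which the columns of $V,V'$ have norm at most $B$ and $|\theta|^2,|\theta'|^2\le K$.

**Lemma A1:** There is a function $a:\mathcal T\to[0,\infty)$ with the following properties.

(a) For each multi-index $\mu$, $|\partial_z^\mu F(\vartheta,z)|\le C_\mu(1+|z|)^{C_\mu}a(\vartheta)$ on $\mathcal T\times\mathbb R^r$.

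(b) For all $R,\nu>0$ there is $c>0$ such that $\{|z|\le R:|F(\vartheta,z)|<c\,a(\vartheta)\}$ has volume at most $\nu$ for every $\vartheta\in\mathcal T$.

*Proof.* Take a closed cube whose interior $O$ contains $\mathcal T$. By Frisch's theorem, the ideal generated by all the functions $\partial_z^\mu F(\cdot,z)$ is generated by finitely many of them, say $F_i=\partial_z^{\mu_i}F(\cdot,z_i)$. Set $a=\sum_i|F_i|$.

Every $\partial_z^\mu F(\cdot,z)$ lies in the ideal $\mathcal I$ of $C^\infty(O)$ generated by the $F_i$, and $\mathcal I$ is closed by Malgrange's theorem. Hence $(u_i)\mapsto\sum_iu_iF_i$ is a continuous linear surjection from a Fréchet space onto the Fréchet space $\mathcal I$, and is therefore open. It follows that, for some $k$ and $C$, each $u\in\mathcal I$ has a representation with $\max_i\sup_{\mathcal T}|u_i|\le C\|u\|_{C^k(O)}$. Thus
$$|\partial_z^\mu F(\vartheta,z)|\le C\,a(\vartheta)\,\|\partial_z^\mu F(\cdot,z)\|_{C^k(O)}\qquad(\vartheta\in\mathcal T),\tag{3}$$
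with $C$ and $k$ independent of $\mu$ and $z$. Assumption 1 now gives (a).

Suppose (b) fails. Then there are $\vartheta_l$ with $a(\vartheta_l)>0$ such that $H_l=F(\vartheta_l,\cdot)/a(\vartheta_l)$ satisfies $|H_l|<1/l$ on a subset of $\{|z|\le R\}$ of volume greater than $\nu$. By (3) and the Cauchy estimates for $F$, on each ball $\{|z|\le R'\}$ we have
$$|\partial^\mu H_l|\le C_{R'}^{|\mu|+1}\mu!\qquad\text{for all }\mu,l.$$
A subsequence therefore converges locally uniformly, with all derivatives, to a real analytic function $H$ on $\mathbb R^r$. Since $\sum_i|\partial^{\mu_i}H(z_i)|=1$, this function is not identically zero, so its zero set has volume zero. But $\{|z|\le R:|H|<t\}$ has volume at least $\nu$ for every $t>0$. Letting $t\to0$ gives a contradiction. ∎

**Lemma A2:** Let $\eta,\eta'\in\Theta$ be supported in a set $J$ with $1\le|J|\le2\bar s$. Put $h=f_\eta-f_{\eta'}$ and $r=\min(2m,|J|)$. Then $\|h\|\le C$, and the following hold.

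(a) $h(x)=H(U^Tx)$, where $U\in\mathbb R^{p\times r}$ has orthonormal columns and zero rows outside $J$, and $|\partial^\mu H(z)|\le C_\mu(1+|z|)^{C_\mu}\|h\|$ for all $\mu$.

(b) $\|h^{-G}\|_{L^q(\mathbb P)}\le C_q\|h\|$ for every $q<\infty$ and $G\subset[p]$, including $G=\emptyset$.

(c) $\sum_{j=1}^p\|h-h^{-j}\|^2\le C\|h\|^2$.

*Proof.* The bound $\|h\|\le C$ follows from the Lipschitz property of $\varphi$ and Assumption 2. Choose $U$ so that its span contains the columns of $w$ and $w'$. Then $h=H(Z)$, where $Z=U^Tx$, $H=F(\vartheta,\cdot)$ and $\vartheta=(U^Tw,U^Tw',\theta,\theta')\in\mathcal T$.

Take a constant $R$ with $\Pr(|Z|>R)\le\nu/2$. Lemma A1(b) and Assumption 2 give $\Pr\{|H(Z)|\ge c\,a(\vartheta)\}\ge\nu/2$. Hence $a(\vartheta)\le C\|h\|$, and Lemma A1(a) proves (a).

Setting the rows of $U$ in $G$ to zero leaves sparse columns of norm at most one. So $h^{-G}$ is $H$ evaluated at a vector with sub-Gaussian coordinates, and (b) follows from (a).

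Finally, let $u_j$ be the $j$-th row of $U$. By (a),
$$|h-h^{-j}|=|H(Z)-H(Z-x_ju_j)|\le C|u_j||x_j|(1+|Z|+|x_j|)^C\|h\|.$$
Thus $\|h-h^{-j}\|\le C|u_j|\|h\|$. Since $\sum_j|u_j|^2=r$, we obtain (c). ∎

**Proof of Theorem 1.** With $h=f_\eta-f_0$ we have $f_{\eta^{-G}}-f_0=h^{-G}+(f_0^{-G}-f_0)$. By Lemma A2(b),
$$\tfrac12\delta_G-C\|h\|^2\le\|f_{\eta^{-G}}-f_0\|^2\le2\delta_G+C\|h\|^2.\tag{4}$$
Now $\eta^{-G}\in\Theta$ and $\Delta\mathcal L(\eta^{-G},\eta)=\Delta\mathcal L(\eta^{-G},\eta_0)-\Delta\mathcal L(\eta,\eta_0)$. Assumption 3 gives the first claim. For the second, apply Lemma A2 to $h=f_0-f_0^{-G}$, which satisfies $h-h^{-j}=f_0-f_0^{-j}$ for $j\in G$. ∎

### B. Uniform bounds on the empirical loss

Throughout this section $\bar s\le n^{2/3}$ and $\bar s\log p\le c_0n$, with $c_0$ sufficiently small. For $J\supset S$, put $D_J=s+(1+|J\setminus S|)\log p$.

**Lemma B1:** With probability at least $1-C/p$, the following hold for all $J\supset S$ with $|J|\le2\bar s$ and all $h=f_\eta-f_{\eta'}$ with $\eta,\eta'\in\Theta$ supported in $J$.

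(a) $\|u^Tx\|_n\le C|u|$ for every $u$ supported in $J$.

(b) $\|h\|_n\ge(1-\kappa/8)\|h\|-1/n$.

(c) $|(\mathbb P_n-\mathbb P)\xi h|\le C(\|h\|+\|h\|_n)\sqrt{D_J/n}+C/n$.

*Proof.* Fix $J$, and write $D=D_J$ and $\Lambda=n/D$. We have $|J|\le D\le3c_0n$, so $\Lambda$ exceeds any prescribed constant when $c_0$ is small. It suffices to bound the failure probability for $J$ by $Ce^{-2D}$, because
$$\sum_Je^{-2D_J}\le\sum_{l\ge0}p^l\,p^{-2-2l}\le C/p.$$

*Step 1: reduction to a finite class.* If $\mathbb P\exp(V^2/\sigma^2)\le2$, Markov's inequality gives $\Pr(\|V\|_n^2>3\sigma^2)\le e^{-2n}$. Apply this to $\xi$, and to $u^Tx$ for $u$ in a $1/2$-net of the unit sphere of $\mathbb R^J$ with at most $5^{|J|}$ points. This proves (a) and $\|\xi\|_n\le C$, with failure probability at most $Ce^{-2D}$.

On this event, $|x_J|\le Cn$ at every sample point. On parameters supported in $J$, the map $\eta\mapsto f_\eta(x)$ is Lipschitz with constant $C(1+|x_J|)^C$. A deterministic parameter net of mesh $n^{-C}$ therefore approximates each $h$ by a difference $h'$ of the same type with $\|h-h'\|+\|h-h'\|_n\le1/n$.

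Let $\mathcal H$ consist of the functions $h'/\|h'\|$. Those $h'$ with $\|h'\|=0$ vanish identically by Lemma A2(a) and can be omitted. It remains to prove (b) and (c) on $\mathcal H$ without the terms $1/n$ and $C/n$. We have
$$\log|\mathcal H|\le C|J|\log n\le CD\log\Lambda.\tag{5}$$
For the last inequality, use $\log n\le6\log\Lambda$ if $D\le n^{5/6}$, and $|J|\log n\le2n^{2/3}\log n\le CD$ otherwise.

*Step 2: proof of (b).* By Lemma A2(b), $\mathbb Ph^4\le C$ on $\mathcal H$. Hence $\mathbb P\min(h^2,T_0)\ge1-\kappa/16$ for a constant $T_0$. Hoeffding's inequality and (5) give $\|h\|_n^2\ge1-\kappa/8$ on all of $\mathcal H$, except with probability $\exp(CD\log\Lambda-cD\Lambda)\le e^{-2D}$.

*Step 3: large values.* Let $T=\Lambda^{1/4}$, and let $[h]$ be $h$ clipped to $[-T,T]$. By Lemma A2(a) and the sub-Gaussian tails,
$$\Pr(|h|>T)\le\pi:=C\exp(-c\Lambda^c)\qquad(h\in\mathcal H).$$
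Put $k=\lceil D/\log\Lambda\rceil$. The probability that some $h\in\mathcal H$ has $|h|>T$ at $k$ or more sample points is at most
$$|\mathcal H|(en\pi/k)^k\le\exp(CD\log\Lambda-cD\Lambda^c/\log\Lambda)\le e^{-2D}.$$
Also $2^{k-1}\binom n{k-1}\le(2e\Lambda\log\Lambda)^{D/\log\Lambda}\le e^{CD}$. By Markov's inequality and a union bound, except with probability $e^{-2D}$, the sum of $\xi^2$ over any $k-1$ sample points is at most $CD$. On these events, Cauchy–Schwarz gives
$$|\mathbb P_n\xi(h-[h])|\le C\|h\|_n\Lambda^{-1/2}.$$
In addition, $|\mathbb P\xi(h-[h])|\le T^{-2}\mathbb P|\xi||h|^3\le C\Lambda^{-1/2}$.

*Step 4: entropy.* We claim that for $0<t\le1$ the class $\mathcal H$ has a $t$-net in $L^4(\mathbb P)$ of log-cardinality at most $CD/t$. Write $h=H(U^Tx)$ as in Lemma A2(a).

Changing $U$ by at most $t$ in Frobenius norm changes $h$ by at most $Ct$ in $L^4$, by the gradient bound and Hölder's inequality. The matrices $U$ have a $t$-net of log-cardinality at most $C|J|\log(2/t)$.

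The region $|U^Tx|>R:=C\log(2/t)$ contributes at most $t$ in $L^4$. On the unit ball, the functions $H(R\,\cdot)$ have $C^{2r}$ norm at most $CR^C$. By the Kolmogorov–Tikhomirov bound, a ball of radius $M$ in $C^l$ of the $r$-dimensional unit ball has sup-norm $t$-entropy at most $C(M/t)^{r/l}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Here this is at most $C(R^C/t)^{1/2}\le C/t$. Combining the two coverings and rescaling $t$ proves the claim.

*Step 5: chaining.* Let $l_*=\lceil\log_2\log\Lambda\rceil$. For $0\le l<l_*$ take a $2^{-l}$-net $\mathcal H_l\subset\mathcal H$, and set $\mathcal H_{l_*}=\mathcal H$. By Step 4 and (5), $\log|\mathcal H_l|\le CD2^l$ for every $l\le l_*$.

Let $h_l$ be a nearest point to $h$ in $\mathcal H_l$, with $h_{-1}=0$ and $h_{l_*}=h$. Then $[h]=\sum_{l=0}^{l_*}v_l$, where $v_l=[h_l]-[h_{l-1}]$ satisfies $|v_l|\le2T$ and $\|v_l\|_{L^4}\le C2^{-l}$. For integers $q\ge2$,
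$$\mathbb P|\xi v_l|^q\le(2T)^{q-2}\|v_l\|_{L^4}^2(\mathbb P\xi^{2q})^{1/2}\le C4^{-l}\,q!\,(CT)^{q-2}.$$
There are at most $\exp(CD2^l)$ possible functions $v_l$. By Bernstein's inequality, except with probability $2\exp(-2D2^l)$, all of them satisfy
$$|(\mathbb P_n-\mathbb P)\xi v_l|\le C(2^{-l/2}\Lambda^{-1/2}+T2^l/\Lambda).$$
Summing over $l$ gives
$$|(\mathbb P_n-\mathbb P)\xi[h]|\le C(\Lambda^{-1/2}+\Lambda^{-3/4}\log\Lambda)\le C\Lambda^{-1/2}.$$
Together with Step 3, this proves (c). ∎

The penalty controls a fractional count of the irrelevant rows. Define
$$N(\eta)=\sum_{j\notin S}\min(|w_j|/\omega,1),\qquad D(\eta)=s+(1+N(\eta))\log p.$$

**Lemma B2:** On the event of Lemma B1, every $\eta\in\Theta$ satisfies, with $h=f_\eta-f_0$,
$$\frac\kappa2\|h\|^2-C\frac{D(\eta)}n\le\Delta_n\mathcal L(\eta,\eta_0)\le C\Big(\|h\|^2+\|h\|_n^2+\frac{D(\eta)}n\Big).$$

*Proof.* Write $N=N(\eta)$, $D=D(\eta)$ and $M=\lceil D/\log p\rceil>N$. Let $t_1\ge t_2\ge\cdots$ be the norms of the irrelevant rows, continued by zeros. At most $N$ of them reach $\omega$, so $\sum_{i>M}t_i\le N\omega$.

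For $l\ge1$, obtain $\eta_l$ from $\eta$ by keeping only the rows in $S$ and the $2^lM$ largest irrelevant rows. Then $\eta_l=\eta$ once $2^l\ge p$, and $J_l=S\cup\operatorname{supp}(\eta_l)$ satisfies $D_{J_l}/n\le2^{l+1}M\omega^2$. Put $h_l=f_{\eta_{l+1}}-f_{\eta_l}$. The Lipschitz property of $\varphi$, Assumption 2 and Lemma B1(a) give
$$\|h_l\|+\|h_l\|_n\le C\sqrt{2^lM}\,t_{2^lM}.$$
By monotonicity of the $t_i$,
$$\sum_{l\ge1}2^lM\,t_{2^lM}\le2\sum_{i>M}t_i\le2N\omega.$$
At most $C\log p$ of the $h_l$ are nonzero. Using Lemma B1(c) for the first sum below, we get
$$\sum_{l\ge1}|(\mathbb P_n-\mathbb P)\xi h_l|\le C(N+1)\omega^2\le C\frac Dn,\qquad\sum_{l\ge1}(\|h_l\|+\|h_l\|_n)\le\frac{CN\omega}{\sqrt M}\le C\sqrt{\frac Dn}.$$
Now apply Lemma B1(c) to $f_{\eta_1}-f_0=h-\sum_{l\ge1}h_l$, noting that $D_{J_1}\le8D$. We obtain
$$2|(\mathbb P_n-\mathbb P)\xi h|\le C(\|h\|+\|h\|_n)\sqrt{\frac Dn}+C\frac Dn\le\frac\kappa8(\|h\|^2+\|h\|_n^2)+C\frac Dn.$$
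Lemma B1(b) and $\|h\|\le C$ give $\|h\|_n^2\ge(1-\kappa/4)\|h\|^2-C/n$. Both claims now follow from Assumption 3 and the identity
$$\Delta_n\mathcal L(\eta,\eta_0)=\Delta\mathcal L(\eta,\eta_0)+\|h\|_n^2-\|h\|^2-2(\mathbb P_n-\mathbb P)\xi h.\qquad∎$$

Since $\tilde n\ge n$, Lemma B1 also holds for the validation sample with $n$ kept in the denominators. Hence so does Lemma B2, with the same term $D(\eta)/n$.

### C. Proofs of Theorem 2 and Corollaries 3 and 4

Fix a nonrandom $\gamma\supset S$. Write $\hat\eta=\hat\eta(\gamma)$, $h=f_{\hat\eta}-f_0$, $N=N(\hat\eta)$ and $S_1=\{j\in S:|\hat w_j|<\omega\}$.

*Risk.* By (1), $\operatorname{pen}(\hat\eta)-\operatorname{pen}(\eta_0)\ge\lambda\omega^2(N-|S_1|)$. Compare the objective at $\hat\eta$ and at $\eta_0$, and use Lemma B2, whose constant we call $C_1$. For $\lambda\ge\lambda_0:=2C_1$,
$$\frac\kappa2\|h\|^2+\frac\lambda2\omega^2N\le C_1\frac{s+\log p}n+\lambda\omega^2(1+|S_1|).\tag{6}$$
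For $j\in S_1$, the Lipschitz property gives $\|f_{\hat\eta}-f_{\hat\eta}^{-j}\|\le C\omega$, and therefore
$$\delta_j\le2\|h-h^{-j}\|^2+C_2\omega^2.\tag{7}$$
Take $A_0\ge2C_2$. Then all but at most $s_0$ indices $j\in S_1$ have $\|h-h^{-j}\|^2\ge A_0\omega^2/4$. Lemma A2(c) gives $(|S_1|-s_0)A_0\omega^2\le C\|h\|^2$. Enlarging $A_0$, we obtain $\lambda\omega^2(|S_1|-s_0)\le\kappa\|h\|^2/4$. Substituting in (6) yields
$$\|h\|^2+D(\hat\eta)/n\le Cr_n.\tag{8}$$

*Drop-out-one losses.* Let $G$ range over the empty set and the groups, which are singletons in Theorem 2. Put $h_G=f_{\hat\eta^{-G}}-f_0$ and condition on the training data. Groups disjoint from $\operatorname{supp}(\hat\eta)$ give $h_G=h$, so there are at most $1+n\bar s$ distinct functions $h_G$. Lemma A2(b) with $q=12$ and the Marcinkiewicz–Zygmund inequality give
$$E\big|\|h_G\|_{\tilde n}^2-\|h_G\|^2\big|^6\le C\|h_G\|^{12}/n^3.$$
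Thus, except with probability $C/n$, we have $\|h_G\|_{\tilde n}^2\le2\|h_G\|^2$ for every $G$.

Apply Lemma B2 on the validation sample to $\hat\eta^{-G}$ and to $\hat\eta$, and subtract. Since $D(\hat\eta^{-G})\le D(\hat\eta)$, inequalities (4) and (8) give
$$\frac\kappa4\delta_G-C_3r_n\le\Delta_{\tilde n}\mathcal L(\hat\eta^{-G},\hat\eta)\le C_3(\delta_G+r_n).\tag{9}$$
Part (i) follows from (8), (9) and Assumption 3.

*Selection.* Assume (2) with $A_2\ge A_0$. Then $s_0=0$ and $r_n=(s+\log p)/n$. By (7), (8) and Lemma A2(c), any $j\in S_1$ has $\delta_j\le Cr_n$. So $S_1$ is empty when $A_2$ is large. It follows that $s\le\hat s\le s+N$, and (8) gives
$$A_1r_n\le thre\le CA_1r_n.$$
If $A_1>C_3$, then (9) shows that each group disjoint from $S$ is removed. A group meeting $S$ has $\delta_G\ge cA_2r_n$ by Theorem 1, so (9) shows that it is retained when $A_2$ is large enough. This proves (ii) and its version for groups.

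For the corollaries, apply the argument to two nonrandom sets, $\gamma=[p]$ and $\gamma=\bigcup_{i\in S_g}g_i$. On the intersection of the two events, the first iteration retains exactly $S_g$ and the second removes nothing. ∎

### D. Proof of Theorem 5

All constants in this proof are universal.

*Construction.* Let $h(x)=\tanh\big((s-1)^{-1/2}\sum_{i<s}x_i\big)$, with $h=0$ if $s=1$. Define
$$\Phi(a,z)=\tanh(a+z)+\tanh(a-z)=\frac{2\sinh2a}{\cosh2a+\cosh2z}.$$
This function is odd in $a$ and even in $z$. For $s\ge3$, let $I,I'$ be disjoint subsets of $[s-1]$ of size $k=\lfloor(s-1)/2\rfloor\ge s/4$. For $s\le j\le p$ and $v\in\{\pm k^{-1/2}\}^k$, put
$$g_{j,v}(x)=\Phi(x_j,v^Tx_I)-\Phi(x_j,v^Tx_{I'}).$$
For $s\le2$, put $g_{j,v}=\tanh x_j$. In all cases $|g_{j,v}|\le4$.

For $s\ge3$, the blocks $x_I$ and $x_{I'}$ are independent and identically distributed, so
$$\mathbb P\,g_{j,v}g_{j,v'}=2E\operatorname{Cov}\{\Phi(x_j,v^Tx_I),\Phi(x_j,v'^Tx_I)\mid x_j\}.\tag{10}$$
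For $v=v'$, this does not depend on $v$ and is positive for each $k$. By the central limit theorem it has a positive limit as $k\to\infty$. Hence $\|g_{j,v}\|^2\ge1/C_0$ for all $s$, for a constant $C_0$.

Set $\tau^2=C_0\delta$ and $f_{j,v}=h+\tau g_{j,v}$. For small $c_1$ we have $\tau\le1/4$, and $f_{j,v}$ is a network in $\Theta$ that uses at most five units. Its support is $[s-1]\cup\{j\}$.

Since $g_{j,v}$ vanishes at $x_j=0$, we have $\delta_j=\tau^2\|g_{j,v}\|^2\ge\delta$. For $i<s$, oddness in $x_j$ makes $g_{j,v}-g_{j,v}^{-i}$ orthogonal to $h-h^{-i}$, so $\delta_i\ge\|h-h^{-i}\|^2$. The sum inside $h^{-i}$ is independent of $x_i$ and lies in $[-1,1]$ with probability at least $2/3$. The mean value theorem gives $\delta_i\ge c/s$, which is at least $\delta$ for small $c_1$.

*Correlations.* For $s\ge3$, we claim that
$$\mathbb P\,g_{j,v}g_{j,v'}\le C\{(v^Tv')^2+1/k\}.\tag{11}$$
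Fix $x_j$, and replace the coordinates of $x_I$ one at a time by independent $N(0,1/3)$ variables. The first three moments agree. The fourth derivatives, in each coordinate, of the two factors in (10) and of their product are $O(k^{-2})$. So the covariance changes by $O(1/k)$ in total.

For Gaussian inputs, the two projections have correlation $v^Tv'$. Since $\Phi(x_j,\cdot)$ is even, its Hermite expansion has no linear term. The covariance is then at most $(v^Tv')^2$ times the variance, which proves (11).

*Second moment.* Let $Q_0$ be the law of the sample when $f^*=h$. Let $Q_j$ be the mixture over uniform $v$ of its laws when $f^*=f_{j,v}$, and put $L_j=dQ_j/dQ_0$. Since the noise is standard Gaussian,
$$E_0L_j^2=E_{v,v'}\big\{\mathbb P\exp(\tau^2g_{j,v}g_{j,v'})\big\}^n,$$
where $v$ and $v'$ are independent.

If $s\le3\log p$, then $n\tau^2\le Cc_1\log p$. Hence $E_0L_j^2\le e^{16n\tau^2}\le\sqrt p$ for small $c_1$.

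If $s>3\log p$, then $n\tau^2\le Cc_1k$ and $n\tau^4\le Cc_1^2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, together with (11), we get
$$E_0L_j^2\le E_{v,v'}\exp\big\{Cc_1\big(k(v^Tv')^2+1\big)\big\}\le2$$
for small $c_1$. The last step holds because $X=\sqrt k\,v^Tv'$ is a normalized Rademacher sum, so that $Ee^{uX^2}\le(1-2u)^{-1/2}$ for $0\le u<1/2$.

In both cases $E_0L_j^2\le2\sqrt p$. The $M=p-s+1\ge p/2$ events $E_j=\{\hat S=[s-1]\cup\{j\}\}$ are disjoint. Two applications of Cauchy–Schwarz give
$$\frac1M\sum_jQ_j(E_j)\le\frac1M\sum_j\big\{2\sqrt p\,Q_0(E_j)\big\}^{1/2}\le\Big(\frac{2\sqrt p}M\Big)^{1/2}\le2p^{-1/4}.$$
Some $f_{j,v}$ therefore has success probability at most $2p^{-1/4}$. ∎

### E. Proof of Proposition 6

Let $f^*=\tau g$ with $\tau^{2-1/k}=c_2\lambda_1$, where $c_2$ is a small constant and
$$g(x)=\frac12\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\tanh\Big(k^{-1/2}\sum_{i\le k}e_ix_i\Big).$$
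Since $k$ is odd, the terms for $e$ and $-e$ coincide, so $g$ uses $2^{k-1}$ units. It is odd in each of $x_1,\dots,x_k$. It is not identically zero, because $\partial_1\cdots\partial_kg(0)$ is a nonzero multiple of $\tanh^{(k)}(0)\ne0$. Hence $\delta_j=\tau^2\|g\|^2\asymp\lambda_1^{2k/(2k-1)}$ for $j\le k$.

Consider any $f=f_\eta$ with $|\theta|^2\le K$, and let $W$ be the entrywise $\ell_1$ norm of $w$. We first show that, uniformly in $\eta$ and for $\zeta\in\{\varepsilon,g(x)\}$,
$$|(\mathbb P_n-\mathbb P)\zeta\{f-f(0)\}|\le O_p(\omega)\,W.\tag{12}$$
Write a nonzero column of $w$ as $av$ with $a>0$ and $\|v\|_{\ell_1}=1$. Its unit contributes a bounded multiple of $a\chi(v^Tx)$ to $f-f(0)$, where $\chi(u)=\{\tanh(au+t)-\tanh t\}/a$. On $[-1,1]$ we have $|\chi|\le1$, $|\chi'|\le1$, $\int|\chi''|\le2$ and
$$\chi(u)=\chi(-1)+\chi'(-1)(u+1)_++\int_{-1}^1\chi''(z)(u-z)_+\,dz.$$
Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give
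$$E\sup_{\|v\|_{\ell_1}\le1,\ |z|\le1}\big|(\mathbb P_n-\mathbb P)\zeta\,(v^Tx-z)_+\big|\le C\omega.$$
Together with $\mathbb P\zeta=0$ and $\mathbb P_n\zeta=O_p(n^{-1/2})$, this proves (12).

Only the part of $f$ that is odd in each of $x_1,\dots,x_k$ contributes to $\mathbb Pgf$. That part is bounded by $\sup|\partial_1\cdots\partial_kf|\le CW^k$. Since $|f-f(0)|\le CW$, it follows from (12) that the empirical covariances satisfy
$$|\operatorname{Cov}_n(\varepsilon,f)|\le O_p(\omega)W,\qquad|\operatorname{Cov}_n(g,f)|\le CW^k+O_p(\omega)W.$$

The constant network equal to $\mathbb P_ny$ has zero penalty and is feasible with probability tending to one. Relative to it, $f$ reduces the empirical loss by at most
$$\begin{aligned}
2\operatorname{Cov}_n(y,f)-\operatorname{Var}_nf&\le2\operatorname{Cov}_n(\varepsilon,f)+\min\{\tau^2\operatorname{Var}_ng,\ 2\tau\operatorname{Cov}_n(g,f)\}\\
&\le O_p(\omega)W+C\min(\tau^2,\tau W^k)\\
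&\le\{O_p(\omega)+C\tau^{2-1/k}\}W.
\end{aligned}$$
The penalty of $f$ is at least $\lambda_1W/\sqrt m$. For small $c_2$, with probability tending to one, the penalty exceeds this reduction for all $\eta$ with $W>0$. Every minimizer then has $w=0$. ∎
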